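\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage[top=2.9cm, bottom=2.9cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}

\title{On the Gaussian Limit of Deep Nets with Given Stable Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Georgiev, Franken, Mukherjee and Arvanitidis \cite{GFMA} introduced random deep neural networks (DNNs) whose layers have prescribed stable ranks and spectral norms. Their main theorem says that such networks become Gaussian processes at large width. We give a short proof, for both simultaneous and sequential limits, which uses only rotation invariance, one variance computation and the law of large numbers for i.i.d.\ variables. The original statement needs a condition on the stable ranks. We show that the condition used in our proof is also necessary, so the proof covers every choice of stable ranks for which the theorem is true.
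\end{abstract}

\maketitle

\section{Introduction}

\textbf{Gaussian limits under stable rank constraints}

A wide DNN with independent random weights is close to a Gaussian process (GP) \cite{Neal, Matthews, Hanin}. In the model of \cite{GFMA}, each weight matrix instead has Haar distributed singular vectors and a prescribed stable rank, so its entries are dependent. Theorem~4.1 of \cite{GFMA} asserts that the GP limit survives, with each stable rank entering the covariance recursion as a linear factor. The results of that paper on expressivity and on tangent kernels build on this theorem.

The argument in \cite{GFMA} works with individual neurons. It uses a central limit theorem for linear functionals of a Haar orthogonal matrix, Weingarten formulas up to degree four, and laws of large numbers for dependent variables. This suggests two questions.

\textbf{Question 1:} \textit{Can one obtain the GP limit without estimating the dependence between neurons?}

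\textbf{Question 2:} \textit{For which stable ranks is the limit actually Gaussian?}

\textbf{In this work} we answer both. Regarding Question 1:
\begin{itemize}
\item We follow a single object through the network, the Gram matrix of the representations of finitely many inputs. A weight matrix nearly preserves it, up to a scalar (Proposition~\ref{prop:length}).
\item The pre-activations are rotation invariant, so their law is determined by that of their Gram matrix. They can therefore be written exactly, in law, as an i.i.d.\ Gaussian matrix times a matrix of fixed size. This gives both their Gaussian limit and the next Gram matrix (Proposition~\ref{prop:isotropic}). Alternating the two propositions proves the theorem (Theorem~\ref{thm:gp}).
\end{itemize}
Regarding Question 2:
\begin{itemize}
\item For stable ranks $r_l$ and widths $N_l$, the condition is $1/r_l-1/\min(N_{l-1},N_l)\to0$. It is absent from \cite[Theorem 4.1]{GFMA}, but whenever it fails, so does the conclusion, already for the identity activation (Proposition~\ref{prop:necessity}).
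\end{itemize}

\textbf{Earlier work and sources of the ideas}

For orthogonal weights, a GP limit was stated by Huang, Du and Xu \cite{Huang}. Martens \cite{Martens} questioned their argument and proved a quantitative single-layer result, using a multivariate normal approximation for Haar matrices and concentration on $SO(n)$. Nait Saada, Naderi and Tanner \cite{NNT} treat deep nets with a Gaussian first layer and a broad class of exchangeable weights, under eighth-moment and four-point conditions. They extend the proof in \cite{Matthews}, which rests on a central limit theorem for exchangeable arrays. We need none of these tools. On the other hand, we give no rates, and we rely on rotation invariance.

Our ingredients are classical. Proposition~\ref{prop:length} is a second-moment form of the Johnson--Lindenstrauss computation \cite{DG}. The representation behind Proposition~\ref{prop:isotropic} is the polar decomposition of a left-spherical matrix \cite{Dawid, Eaton}, and it is a standard device in the analysis of approximate message passing \cite{RSF, Fan}. Closest in method are the multi-layer analyses \cite{FR, Pandit}, which treat rotation invariant weights within a state evolution argument, for proportional widths and convergent singular value distributions. For independent weights, induction on Gram matrices appears in \cite{DFS, Hanin}, and the Lipschitz comparison with i.i.d.\ Gaussian neurons appears in \cite{BT}. Our contribution is to reduce the theorem of \cite{GFMA} to these elementary facts, all proved below, and to find its exact range of validity.

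\section{Background}

Fix a depth $L\ge1$, a Lipschitz activation $\varphi$ and a number $k$ of inputs $x_1,\dots,x_k\in\RR^{N_0}$. Let $H^0$ be the $N_0\times k$ matrix with these columns, and let $\one\in\RR^k$ be the all-ones vector. The network is
\[
Z^l=\gamma^lW^lH^{l-1}+b^l\one^\T,\qquad H^l=\varphi(Z^l),\qquad l=1,\dots,L,
\]
where $W^l\in\RR^{N_l\times N_{l-1}}$, $b^l\in\RR^{N_l}$, $\gamma^l>0$ is a normalization, and $\varphi$ acts entrywise. Row $i$ of $Z^l$ lists the pre-activations $\tilde\alpha^l_i(x_1),\dots,\tilde\alpha^l_i(x_k)$ of neuron $i$. The output is $f=\tilde\alpha^L$. As in \cite{GFMA}, convergence to a GP means convergence of finite-dimensional distributions, that is, of the laws of these rows for all $k$ and all inputs.

The \textbf{stable rank} of a matrix $W\ne0$ is $\|W\|_F^2/\|W\|_2^2$, where the norms are the Frobenius and spectral norms. The \textbf{Gram matrix} of $A\in\RR^{n\times k}$ is always normalized by the number of rows:
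\[
[A]:=\tfrac1nA^\T A .
\]
A random $n\times k$ matrix $Z$ is \textbf{isotropic} if $OZ$ has the law of $Z$ for every $O\in O(n)$. For a positive semidefinite $k\times k$ matrix $K$ we put
\[
\Phi(K):=\Exp\big[\varphi(z)\varphi(z)^\T\big],\qquad z\sim\mathcal N(0,K).
\]

\section{The random stable rank model}

All weight matrices and bias vectors are independent. We take $b^l\sim\mathcal N(0,\sigma_b^2I)$ with $\sigma_b\ge0$ fixed, and
\[
W^l=U^lS^l(V^l)^\T .
\]
The three factors are independent, $U^l$ and $V^l$ are Haar distributed on $O(N_l)$ and $O(N_{l-1})$, and $S^l$ is a nonnegative rectangular diagonal matrix with given spectral norm $s_l$ and stable rank $r_l$. The law of $S^l$ is otherwise arbitrary, so both sampling algorithms of \cite{GFMA} are included. Define
\[
c_l:=\frac{(\gamma^l)^2s_l^2r_l}{N_l},\qquad
\delta_l:=\frac1{r_l}-\frac1{\min(N_{l-1},N_l)}\ \ge0 .
\]

When discussing a single layer we drop the index $l$ and write $m=N_{l-1}$, $n=N_l$. Let $p_a=S_{aa}^2/(s^2r)$ for $a\le\min(m,n)$, and $p_a=0$ for larger $a$. Then $\sum_ap_a=1$ and $\max_ap_a=1/r$. Hence, for every integer $d\ge\min(m,n)$,
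\begin{equation}\label{eq:p}
\Big(\frac1r-\frac1d\Big)^2\le\sum_{a\le d}\Big(p_a-\frac1d\Big)^2=\sum_ap_a^2-\frac1d\le\frac1r-\frac1d .
\end{equation}

\section{Large width asymptotics}

\textbf{The two limit regimes.} The parameters $s_l,r_l,\gamma^l$ and the inputs may depend on the widths. By the \emph{large width regime} we mean the following.
\begin{itemize}
\item The hidden widths $N_1,\dots,N_{L-1}$ tend to infinity. The outer widths $N_0,N_L$ may stay fixed or vary. If $L=1$, we ask that $\max(N_0,N_1)\to\infty$.
\item The coefficients of the covariance recursion, namely $c_1[H^0]$ and $c_2,\dots,c_L$, have finite limits.
\end{itemize}
A \emph{simultaneous} limit is taken along any sequence of networks, with no relation between the widths. A \emph{sequential} limit is taken one width at a time. In that case a quantity converges if the iterated upper limit of its distance to the limiting value is zero. This agrees with the ordinary iterated limit whenever the inner limits exist.

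\begin{thm}[GP limit, proof in Section~\ref{sec:proof}]\label{thm:gp}
In the large width regime, simultaneous or sequential, suppose that
\begin{equation}\label{eq:R}
\delta_l\to0,\qquad l=1,\dots,L. \tag{R}
\end{equation}
Then, for each $l$, any fixed number of rows of $Z^l$ converge in law to independent $\mathcal N(0,\Sigma^l)$ vectors, where
\[
\Sigma^1=\lim c_1[H^0]+\sigma_b^2\one\one^\T,\qquad
\Sigma^l=(\lim c_l)\,\Phi(\Sigma^{l-1})+\sigma_b^2\one\one^\T .
\]
\end{thm}

For $\gamma^l=N_{l-1}^{-1/2}$ we have $c_l=s_l^2r_l/(N_{l-1}N_l)$, which gives the recursion of \cite[Theorem 4.1]{GFMA}. The first kernel printed there, $\frac{s_1^2r_1}{N_0N_1}\langle x,x'\rangle+\sigma_b^2$, is our $\Sigma^1$ for $\gamma^1=1$, the value used in the single-layer proof of that paper. For $\gamma^1=N_0^{-1/2}$, its first term needs a further factor $1/N_0$. The statement about $\tilde\alpha^l$ when only $N_1,\dots,N_{l-1}$ grow is Theorem~\ref{thm:gp} for the network cut off at layer $l$.

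The proof has two steps. The first handles the weights.

\begin{prop}[Lengths, proof in Section~\ref{sec:proof}]\label{prop:length}
For a single layer and a fixed $h\in\RR^m$,
\[
\frac{\|\gamma Wh\|^2}{n}=\xi\,c\,\frac{\|h\|^2}{m},\qquad\text{with}\quad
\Exp(\xi-1)^2\le2\Big(\frac1r-\frac1m\Big),
\]
where the law of the random factor $\xi$ does not depend on $h$.
\end{prop}

The second handles Gaussianity and the activation together.

\begin{prop}[Isotropic matrices, proof in Section~\ref{sec:proof}]\label{prop:isotropic}
Let $Z$ run through a sequence of isotropic $n\times k$ matrices with $n\to\infty$. Suppose that $[Z]\to K$ in probability, where $K$ is deterministic and possibly singular. Then:
\begin{enumerate}
\item any fixed number of rows of $Z$ converge in law to independent $\mathcal N(0,K)$ vectors;
\item $[\varphi(Z)]\to\Phi(K)$ in probability.
\end{enumerate}
\end{prop}

\section{Effects of small stable ranks}

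Condition \eqref{eq:R} holds at every layer whose stable rank tends to infinity, however slowly. It also holds at every layer of full stable rank, and in particular at a layer with scalar input or scalar output. It cannot be weakened.

\begin{prop}[Necessity, proof in Section~\ref{sec:necessity}]\label{prop:necessity}
In the large width regime, let $\varphi$ be the identity, and suppose that $c_1\|x\|^2/N_0$ and $c_2,\dots,c_L$ have positive limits. If $(f_1(x),f_1(0))$ converges in law to a Gaussian vector, then \eqref{eq:R} holds.
\end{prop}

For example, take $L=2$, $N_0=2$, $N_2=1$ and $r_1=r_2=1$. By \eqref{eq:kurtosis} below, the kurtosis of $f_1(x)-f_1(0)$ tends to $9/2$, and there is no Gaussian limit as $N_1\to\infty$. Thus \cite[Theorem 4.1]{GFMA} is false without a hypothesis on the stable ranks. The proof of Proposition~4.3 there treats all singular values as small compared with the Frobenius norm, whereas the largest one alone gives $\sum_ap_a^2\ge1/r^2$.

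\section{Conclusions}

The GP limit of the stable rank model has two separate causes. The right singular vectors make the Gram matrix concentrate, with a variance controlled by the stable rank. The left singular vectors make the pre-activations isotropic, and a tall isotropic matrix with a nearly deterministic Gram matrix has nearly Gaussian rows. Neither fact depends on how the singular values are sampled or on the relative sizes of the widths. The remaining sections contain the proofs.

\section{Proofs of the large width asymptotics}\label{sec:proof}

Limits of random quantities are in probability unless we say otherwise.

\begin{proof}[Proof of Proposition~\ref{prop:length}]
We may assume $h\neq0$. The vector $v=V^\T h/\|h\|$ is uniform on the unit sphere and independent of $S$. Since $\|Wh\|=\|h\|\,\|Sv\|$, the identity holds with $\xi=m\sum_ap_av_a^2$. Realize $v$ as $g/\|g\|$, with $g\sim\mathcal N(0,I_m)$ independent of $S$. As $\sum_ap_a=1$,
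\[
\frac{\|g\|^2}{m}\,(\xi-1)=\sum_{a\le m}\Big(p_a-\frac1m\Big)(g_a^2-1).
\]
Square and take expectations. The norm $\|g\|$ is independent of $\xi$, $\Exp\|g\|^4=m(m+2)$, and the $g_a^2-1$ are independent and centered with variance $2$. Therefore
\begin{equation}\label{eq:var}
\frac{m+2}{m}\,\Exp(\xi-1)^2=2\Exp\sum_{a\le m}\Big(p_a-\frac1m\Big)^2 ,
\end{equation}
and \eqref{eq:p} with $d=m$ gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:isotropic}]
The law of an isotropic matrix is determined by the law of its Gram matrix. Indeed, two $n\times k$ matrices with the same Gram matrix differ by an element of $O(n)$. So, for bounded continuous $F$, the Haar average $\bar F(A)=\int F(OA)\,dO$ is a function of $[A]$, and isotropy gives $\Exp F(Z)=\Exp\bar F(Z)$.

For $n\ge k$, let $G$ be an $n\times k$ matrix of i.i.d.\ standard Gaussians, independent of $Z$, and set
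\[
M:=[G]^{-1/2}[Z]^{1/2}.
\]
Then $[GM]=[Z]$. Also $GM$ is isotropic, since replacing $G$ by $OG$ does not change $M$. Hence $Z$ has the law of $GM$. The law of large numbers gives $[G]\to I$, so $M\to K^{1/2}$ by continuity of the matrix square root. This proves (1).

For (2), put $A=\varphi(GM)$ and $B=\varphi(GK^{1/2})$. The rows of $B$ are i.i.d.\ and square integrable, so $[B]\to\Phi(K)$. Moreover,
\[
\varepsilon:=\frac{\|A-B\|_F}{\sqrt n}\le\Lip(\varphi)\,\sqrt{\tr[G]}\;\|M-K^{1/2}\|_2\to0 .
\]
Thus $\|[A]-[B]\|_F\le\varepsilon\big(\varepsilon+2\sqrt{\tr[B]}\big)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
We start with simultaneous limits. It suffices to show that every subsequence has a further subsequence with the stated limit, so we may assume that $N_L$ either tends to infinity or is constant. Put $C^l=\Sigma^l-\sigma_b^2\one\one^\T$. The induction hypothesis at layer $l$ is
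\begin{equation}\label{eq:induction}
c_l[H^{l-1}]\to C^l ,
\end{equation}
which holds for $l=1$ by definition. Assume it for some $l$, and write $H=H^{l-1}$ and $Y=\gamma WH$, so that $Z^l=Y+b\one^\T$. Note that $H$ is independent of $(U,S,V,b)$.

\emph{A wide layer: $n\to\infty$.} Fix $t\in\RR^k$ and apply Proposition~\ref{prop:length} to $h=Ht$, conditionally on $H$. This gives
\[
t^\T[Y]t=\xi\,c\,t^\T[H]t,\qquad \Exp(\xi-1)^2\le2(\delta_l+1/n)\to0 .
\]
By \eqref{eq:induction} and polarization, $[Y]\to C^l$. Next, $\|b\|^2/n\to\sigma_b^2$. The cross term $Y^\T b/n$ tends to zero, because its law given $Y$ is $\mathcal N(0,\sigma_b^2[Y]/n)$. Hence $[Z^l]\to\Sigma^l$. The matrix $Z^l$ is isotropic, since $(OU,Ob)$ has the law of $(U,b)$. Now part (1) of Proposition~\ref{prop:isotropic} is the assertion for layer $l$, and if $l<L$, part (2) gives \eqref{eq:induction} for layer $l+1$.

\emph{An output layer of fixed width: $l=L$, $n$ constant, $m\to\infty$.} The $m\times k$ matrix $\sqrt c\,V^\T H$ is isotropic, with Gram matrix $c[H]\to C^L$. Let $T$ consist of its first $n$ rows. By Proposition~\ref{prop:isotropic}, $T$ converges in law to a matrix with i.i.d.\ $\mathcal N(0,C^L)$ rows. We have
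\begin{equation}\label{eq:output}
Y=UDT,\qquad D=\diag\big(\sqrt{np_1},\dots,\sqrt{np_n}\big),
\end{equation}
and $D\to I$ by \eqref{eq:R} and \eqref{eq:p} with $d=n$. The limit of $T$ is isotropic and $U$ is independent of $T$, so $Y$ has the same limit in law as $T$. Adding the independent bias gives i.i.d.\ $\mathcal N(0,\Sigma^L)$ rows.

\emph{Sequential limits.} Fix the limiting coefficients. For a given network, let $e$ be the sum of the quantities assumed to vanish: the reciprocals of the widths required to grow, the $\delta_l$, and the distances of the coefficients from their limits. Let $\rho\le1$ be the L\'evy--Prokhorov distance from the law of the chosen rows to the claimed limit. We have shown that $\rho\to0$ along every sequence with $e\to0$. So for each $\varepsilon>0$ there is $\eta>0$ such that $e\le\eta$ implies $\rho\le\varepsilon$. Consequently $\rho\le\varepsilon+e/\eta$ for all networks. Take iterated upper limits, in any order, and then let $\varepsilon\to0$.
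\end{proof}

\begin{rem}[Width-dependent kernels]
In \cite{GFMA} the recursion is written with the finite-width coefficients. If these are merely bounded and \eqref{eq:R} holds, the distance from the law of the rows to the Gaussian law with that width-dependent covariance still tends to zero. To see this, apply the theorem along subsequences where the coefficients converge, and use the continuity of $\Phi$.
\end{rem}

\begin{rem}[Arbitrary stable ranks in the outer layers]
Let $L\ge2$, let $c_1,\dots,c_L$ converge, keep $N_0,N_L,r_1,r_L$ and the inputs fixed, and assume \eqref{eq:R} only for $1<l<L$. The same proof then gives a conditional GP limit. Condition on fixed values of $V^1$, $U^L$ and the numbers $p_a$ of the two outer layers. In the first layer, Proposition~\ref{prop:length} is replaced by the identity
\[
[Y]=c_1(H^0)^\T V^1\diag(p_1,\dots,p_{N_0})(V^1)^\T H^0 ,
\]
whose limit we take as $C^1$. The induction is unchanged. By \eqref{eq:output}, the output converges in law to $U^LDT_\infty+b^L\one^\T$, where $T_\infty$ has i.i.d.\ $\mathcal N(0,C^L)$ rows and is independent of $b^L$.
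\end{rem}

\section{Necessity of the stable rank condition}\label{sec:necessity}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
From a sequential limit in which \eqref{eq:R} fails one can extract a diagonal sequence along which the hypotheses hold and \eqref{eq:R} still fails. So it suffices to treat sequences.

The biases cancel in $y=f_1(x)-f_1(0)$, which is the first coordinate of the isotropic vector $(\gamma^LW^L)\cdots(\gamma^1W^1)x$. Applying Proposition~\ref{prop:length} layer by layer, we see that $y^2$ has the law of
\[
\sigma^2\xi_1\cdots\xi_L\,\xi_{L+1},\qquad \sigma^2=c_1\cdots c_L\|x\|^2/N_0 .
\]
Here the factors are independent, and $\xi_{L+1}=N_Lv_1^2$ with $v$ uniform on the unit sphere of $\RR^{N_L}$. For a uniform unit vector $v$ in $\RR^m$ we have $\Exp(mv_a^2)^q=m^q\Exp g_1^{2q}/\Exp\|g\|^{2q}$. For $q=1,2,3$ this is $1$, $3/(1+2/m)$ and at most $15$. Each $\xi_l$ is a convex combination of such variables, with weights independent of $v$. So $\Exp\xi_l=1$, and $\Exp\xi_l^3\le15$ by Jensen's inequality. Thus $y$ is symmetric, its variance $\sigma^2$ has a positive limit, and its sixth moment is bounded. By uniform integrability, a Gaussian limit forces $\Exp y^4/(3\sigma^4)\to1$.

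Let $\tau_l=\Exp\sum_ap_a^2$ in layer $l$, and $d_l=\min(N_{l-1},N_l)$. For $l\le L$, \eqref{eq:var} gives $\Exp\xi_l^2=(1+2\tau_l)/(1+2/N_{l-1})$. Hence, in the large width regime,
\begin{equation}\label{eq:kurtosis}
\frac{\Exp y^4}{3\sigma^4}
=\frac{\prod_{l=1}^L(1+2\tau_l)}{\prod_{l=0}^L(1+2/N_l)}
=(1+o(1))\prod_{l=1}^L\frac{1+2\tau_l}{1+2/d_l}.
\end{equation}
By \eqref{eq:p}, $\tau_l-1/d_l\ge\delta_l^2$, so the $l$-th factor of the last product is at least $1+\frac23\delta_l^2$. The product can therefore tend to $1$ only if every $\delta_l$ tends to $0$.
\end{proof}

\end{document}
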